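# Tight Bounds for Monitoring Many Thresholds Under Continual Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

A *threshold monitor* watches a stream for $T$ steps and must raise an alarm no earlier than the $(k/2)$-th event and no later than the $k$-th. Cohen et al. (2024) showed that a differentially private monitor needs $k=\Omega(\log T)$, although about $\log^* T$ suffices when the stream is known in advance. We ask how this cost of being online *composes*. Suppose there are $d$ streams, and a user may contribute one event to each, at arbitrary times. Advanced composition gives $k=O(\sqrt d\log T)$, while the known lower bounds give $\Omega(\sqrt d+\log T)$.

We show that neither bound is tight. Up to a factor of $O(\log\frac1\delta)$, the answer under $(\varepsilon,\delta)$-privacy with small $\delta$ is $(\sqrt{d\log T}+\log T)/\varepsilon$. Once $d\ge\log T\log\frac1\delta$, it is $\Theta\big(\sqrt{d\log T\log(1/\delta)}/\varepsilon\big)$. Our techniques also give:

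- the exact leading constant under truncated concentrated privacy, $k=(2+o(1))\sqrt{d\ln T/\rho}$;
- the optimal error for maintaining many sparse counters;
- the optimal sample size for answering online threshold queries on many attributes.

## 1 Introduction

In the continual observation model (Dwork et al., 2010a; Chan et al., 2011), an algorithm publishes statistics while sensitive data is still arriving. Cohen et al. (2024) isolated a cost in this model that is due only to not knowing the future. A private algorithm that must announce on time that a count has crossed a threshold errs by $\Omega(\log T)$ events.

A deployed system usually has many such alarms. A video service may want to learn when each of its videos becomes popular, and one person may watch many of them. To protect that person, the alarms must share a privacy budget. Does each alarm pay the $\log T$ again, or can it be paid once?

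We first fix the setting. A *user* is a vector $x\in([T]\cup\{\infty\})^d$, where $x_j$ is the time of the user's event in stream $j$, and $\infty$ means no event. A dataset $S$ is a finite list of users, and
$$n_{j,t}=|\{x\in S: x_j\le t\}|.$$
At step $t$, an online algorithm learns which users have an event at time $t$, and in which streams.

**Definition 1 (Dwork et al., 2006).** Distributions $P,Q$ are *$(\varepsilon,\delta)$-indistinguishable* if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. Two datasets are *neighbors* if one is the other with a user removed. An algorithm is *$(\varepsilon,\delta)$-DP* if its output distributions on any two neighbors are $(\varepsilon,\delta)$-indistinguishable.

**Remark 2.** As in Cohen et al. (2024), inputs are fixed before the execution begins. Our algorithms use only the counts $n_{j,t}$. Our lower bounds also cover algorithms that use the identities of users and coordinate across streams.

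**Problem 3 (The $d$-monitor problem).** Given a threshold $k\ge1$, choose online an alarm time $\tau_j\in[T]\cup\{\infty\}$ for each stream $j$. Monitor $j$ *succeeds* if for every $t\in[T]$:

- $n_{j,t}<k/2$ implies $\tau_j>t$;
- $n_{j,t}\ge k$ implies $\tau_j\le t$.

An algorithm is *$\beta$-accurate* if, on every dataset, each monitor succeeds with probability at least $1-\beta$. The goal is to make $k$ as small as possible.

### 1.1 Prior Works on Monitoring Many Streams

In this subsection we suppress the dependence on $\varepsilon$ and $\delta$.

**Upper bounds.** The `AboveThreshold` algorithm (Dwork et al., 2009) handles one stream with $k=O(\log T)$. Advanced composition (Dwork et al., 2010b) then gives $k=O(\sqrt d\log T)$. Similarly, the partitioning method of Dwork et al. (2015) maintains $d$ counters with at most $n$ events each with error $\tilde O(\sqrt d\log^{3/2}n+\sqrt d\log T)$. Refined analyses of `AboveThreshold` were given by Zhu and Wang (2020), using Rényi divergences, and by Kaplan et al. (2021), for users who affect few of the queries.

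Two easier versions of the problem admit better bounds. If all events of a user occur *in the same step*, Henzinger et al. (2023) obtain error $\tilde O(\sqrt d\log^{3/2}n+\log T)$. If the streams are known in advance, composing the algorithm of Cohen et al. (2023) gives $k=\tilde O(\sqrt d\log^*T)$.

**Lower bounds.** The following results are relevant.

1. For our problem, $k=\Omega(\log T)$ follows from Cohen et al. (2024), and $k=\Omega(\sqrt d)$ from fingerprinting (Bun et al., 2014; Steinke and Ullman, 2016).
2. Composition is optimal in two related settings. Under *pure* DP and our neighboring relation, $d$ counters require error $\Omega(d\log T)$ (Henzinger et al., 2023). Under approximate DP, selecting $d$ large counts out of $T\gg d$ unrelated ones requires error $\Omega(\sqrt d\log T)$ (Steinke and Ullman, 2017).
3. For one dense stream, the binary tree mechanism is now known to be optimal (Bairaktari et al., 2026; Harrison and Leeman, 2026). These bounds hold offline, so they do not capture the dependence on $T$ for sparse streams.

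For example, when $d=\log^2T$, the optimal $k$ was known only to lie between about $\log T$ and $\log^2T$. We show that it is about $\log^{3/2}T$.

### 1.2 Our Contributions

Throughout, $T\ge3$, $0<\varepsilon\le1$, $0<\delta,\beta\le1/e$, and $L=\ln(1/\delta)$. The letters $c,C,T_0$ denote positive absolute constants. Define
$$
K^-=\frac{\ln T+\min\{d,\sqrt{dL\ln T}\}}{\varepsilon},
\qquad
K^+(\lambda)=\frac{\lambda}{\varepsilon}\left(1+\frac{L}{\ln\big(1+\sqrt{\lambda L/d}\big)}\right).
$$
Note that $K^-\ge\sqrt{d\ln T}/\varepsilon$. Since $1/\ln(1+z)\le1+1/z$, we also have
$$K^+(\lambda)\le\frac{\sqrt{d\lambda L}+2\lambda L}{\varepsilon}.$$
Changing any of $d,\lambda,L,\varepsilon$ by a constant factor changes $K^+$ by at most a constant factor.

**Theorem 4 (Lower bound).** *Let $T\ge T_0$ and $\delta\le\varepsilon^2/(d\ln T)$. Every $(\varepsilon,\delta)$-DP, $0.1$-accurate algorithm for the $d$-monitor problem with integer threshold $k$ has $k\ge cK^-$. This holds even if datasets have at most $3k$ users.*

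**Theorem 5 (Upper bound).** *For every $k\ge C\,K^+(\ln(T/\beta))$, there is an $(\varepsilon,\delta)$-DP, $\beta$-accurate algorithm for the $d$-monitor problem.*

For $d\ge L\ln T$ and $\beta=0.1$, the two bounds match in all four parameters:
$$k=\Theta\left(\frac{\sqrt{d\,\log T\,\log(1/\delta)}}{\varepsilon}\right).$$
They also match when $d\le(\ln T)^{0.99}$ and $L=O(\log\log T)$. There $k=\Theta(\log T/\varepsilon)$, so all $d$ monitors together cost as much as one. To make all monitors succeed simultaneously, replace $\beta$ by $\beta/d$, which costs a constant factor if $d\le T^{O(1)}$.

**The leading constant.** Write $D_\alpha$ for the Rényi divergence of order $\alpha$. An algorithm is *$(\rho,\omega)$-tCDP* (Bun et al., 2018) if its output distributions on neighbors satisfy $D_\alpha\le\rho\alpha$, in both directions, for all $\alpha\in(1,\omega)$. Under this notion our algorithm and our attack meet exactly.

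**Theorem 6.** *Fix $\rho>0$ and $1<\omega<\infty$. Let $T\to\infty$ with $d/\ln T\to\infty$, $\beta\to0$ and $\ln(1/\beta)=o(\ln T)$. The smallest threshold for which the $d$-monitor problem has a $(\rho,\omega)$-tCDP, $\beta$-accurate algorithm is*
$$k=(2+o(1))\sqrt{d\ln T/\rho}.$$

To interpret this, recall that the Gaussian mechanism releases the $d$ counts *once* with noise of standard deviation $\sigma=\sqrt{d/(2\rho)}$. The optimal width $k/2$ of the alarm window is asymptotically $\sigma\sqrt{2\ln T}$, the expected maximum of $T$ independent copies of that noise.

**Remark 7.** When $d<L\ln T$, Theorems 4 and 5 may differ by a factor of at most $O(L)$. We do not close this gap in general.

#### 1.2.1 Application I: Many sparse counters

Here the algorithm must publish an estimate of every $n_{j,t}$ at step $t$. Its error is the largest deviation over all $j$ and $t$.

**Theorem 8.** *Suppose each stream has at most $n\ge3$ events. There is an $(\varepsilon,\delta)$-DP online algorithm whose error, with probability $0.9$, is*
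$$O\left(K^+(\ln(dT))+\frac{\sqrt{dL}\,\log n\sqrt{\log(dn)}}{\varepsilon}\right).$$
*Under the assumptions of Theorem 4 on $T$ and $\delta$, error $\Omega(\min\{n,K^-\})$ is necessary.*

Thus the optimal error is $\Theta(\sqrt{dL\log T}/\varepsilon)$ when $d\ge L\ln T$, $n\ge K^-$ and $\log^2n\log(dn)=O(\log T)$. The proof is in Appendix A.

#### 1.2.2 Application II: Threshold queries on many attributes

Now the algorithm holds at most $N\ge3$ points of $[0,1]^d$ from the start. A query $(j,q)$ asks how many points have $j$-th coordinate at most $q$. The queries are fixed in advance, in any order, with at most $T$ per attribute. Each must be answered before the next is revealed. For $d=1$, the necessary sample size grows as $\log T$ (Bun et al., 2017; Cohen et al., 2024).

**Theorem 9.** *Consider $(\varepsilon,\delta)$-DP algorithms that, with probability $0.9$, answer all queries within error $N/25$.*

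1. *Under the assumptions of Theorem 4 on $T$ and $\delta$, every such algorithm has $N\ge cK^-$.*
2. *Such an algorithm exists if $N\ge C\,K^+(\ln(dTN/\delta))$.*

If $d\ge L\ln T$ and $1/\delta\le T^{O(1)}$, the optimal sample size is again $\Theta(\sqrt{dL\log T}/\varepsilon)$. Part 1 is proved in Section 4, and part 2 in Appendix B.

## 2 A Lower Bound for the $d$-Monitor Problem

In this section we prove Theorem 4 and the lower bound in Theorem 6.

### 2.1 Proof Overview

The hard input of Cohen et al. (2024) is built by halving an interval after each event, with each half chosen according to the behavior of the algorithm. Its events therefore accelerate towards a point. We keep this shape, but draw the input from a fixed distribution, so that information from different streams can be added up.

Each stream has a hidden random deadline $\theta$. A user's distance from the deadline is spread evenly over $\ln T$ scales. An accurate monitor fires before $\theta$ but not long before it, so on average its alarm time must move when $\theta$ moves.

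An online monitor can sense $\theta$ only through the events it has seen. If it fires at distance $y$ from the deadline, most of that information comes from the last $O(y)$ steps. These steps contain only about a $1/\ln T$ fraction of the users.

We turn this into a *score attack* (Cai et al., 2023), a form of fingerprinting. Our score is computed from the data censored at the alarm time, and is multiplied by the remaining distance to the deadline. In each stream, the scores of the $O(k)$ users sum to at least about $1$ in expectation. So some user has expected total score $\Omega(d/k)$. If that user is removed from the input, their total score has mean zero and variance about $d/(2\ln T)$. Privacy then forces $d/k\lesssim\sqrt{d/\ln T}$.

### 2.2 The Formal Details

**The hard distribution.** Fix a constant $\gamma\in(0,1/4]$, and let
$$\eta=\gamma^2,\qquad b=\frac{1-2\eta}{\ln T},\qquad F(z)=1-\eta-b\ln z .$$
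On $[1,T]$, the function $F$ decreases from $1-\eta$ to $\eta$. Assume $T$ is large enough that $b\ln(1/\eta)\le\eta$. In particular, $b\le\eta$.

For real $\theta\in[1,T]$, let $\mu_\theta$ be the distribution on $[T]\cup\{\infty\}$ with
$$\Pr_{X\sim\mu_\theta}[X\le t]=F(\theta-t+1)\qquad\text{for integers }1\le t\le\theta,$$
and with the remaining mass at $\infty$.

Given a real threshold $k\ge1$, set
$$r=\lfloor\gamma k\rfloor,\qquad k_0=\lceil k/2\rceil-1-r\ge0,\qquad m=\lceil k\rceil+r-k_0 .$$
Then $k_0+m\le3k$ and $m\le k/2+2(r+1)$. Since $r+1>\gamma k$, it follows that
$$m\le(\tfrac12+2\gamma)k+2,\qquad \frac{m}{r+1}\le\frac1\gamma. \tag{1}$$

The dataset has $k_0$ *padding users* equal to $(1,\dots,1)$, and $m$ *random users* $X_1,\dots,X_m$. To generate the latter, draw $\theta_1,\dots,\theta_d$ independently and uniformly from $[1,T]$. Then draw all entries $X_{ij}\sim\mu_{\theta_j}$ independently.

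We use only the following consequence of being online. The extra generality is needed in Section 4.

**Definition 10.** An algorithm that sees its entire input is *weakly online* if the following holds for all $j,t$ and all datasets consisting of the padding users and $m$ users $x_1,\dots,x_m$. Shuffle the entries $x_{1j},\dots,x_{mj}$ uniformly among these $m$ users, and run the algorithm. Then $\Pr[\tau_j=t]$ depends on those entries only through the values $\min\{x_{ij},t+1\}$.

**The score.** The *$t$-cells* are the sets $\{1\},\dots,\{t\}$ and $\{x:x>t\}$. For $\theta\ge t$, let $p_{\theta,t}(x)$ be the $\mu_\theta$-probability of the $t$-cell containing $x$. It is positive and smooth in $\theta\in[t,T]$. Define
$$
w(\theta,t,x)=\begin{cases}-(\theta-t)\,\partial_\theta\ln p_{\theta,t}(x)&\text{if }t<\theta,\\0&\text{if }t\ge\theta\text{, including }t=\infty.\end{cases}
$$

**Claim 11.** *Fix $\theta$ and $t$, and let $w=w(\theta,t,X)$ for $X\sim\mu_\theta$. Then*
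$$|w|\le1,\qquad \mathbb E[w]=0,\qquad \mathbb E[w_+]\le b,\qquad \mathbb E[w^2]\le\frac b2+\frac{2b^2}{\eta}.$$

*Proof.* Assume $y=\theta-t>0$, as otherwise $w=0$. The cell probabilities sum to $1$ for every $\theta$, so $\mathbb E[w]=0$. We now go over the cells, writing $p$ for the probability of the cell.

The cell $\{1\}$ has $p=F(\theta)\ge\eta$ and $\partial_\theta p=-b/\theta$, so $0\le w\le b/p$. The last cell has $p=1-F(y+1)\ge\eta$ and $\partial_\theta p=b/(y+1)$, so $-b/p\le w\le0$. On both cells $|w|\le b/\eta\le1$, and each contributes at most $b^2/\eta$ to $\mathbb E[w^2]$.

For a cell $\{s\}$ with $2\le s\le t$, put $z=\theta-s+1\ge y+1$. Then
$$p=b\int_z^{z+1}\frac{du}{u},\qquad-\partial_\theta p=b\int_z^{z+1}\frac{du}{u^2}.$$
Hence $0\le w\le y/z\le1$. By Cauchy–Schwarz, $pw^2\le by^2\int_z^{z+1}u^{-3}\,du$. Together these cells contribute at most $by^2\int_y^\infty u^{-3}\,du=b/2$.

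Finally, $w$ is negative only on the last cell, so $\mathbb E[w_+]=\mathbb E[(-w)_+]\le b$. ∎

The next claim shows that accuracy forces large scores. It does not use privacy.

**Claim 12.** *For every weakly online, $\beta$-accurate algorithm and every stream $j$,*
$$\mathbb E\left[\sum_{i=1}^m w(\theta_j,\tau_j,X_{ij})\right]\ge1-2\beta-5\gamma .$$

*Proof.* We drop the index $j$, and write $\Pr_\theta$ and $\mathbb E_\theta$ for conditioning on $\theta_j=\theta$.

Given $\theta$, the entries of the stream are i.i.d. and independent of the other streams. So shuffling them changes neither $\Pr_\theta[\tau=t]$ nor the expectation of $\mathbf 1[\tau=t]$ times a symmetric function of the entries. By Definition 10, for $\theta\in[t,T]$,
$$\Pr\nolimits_\theta[\tau=t]=\sum_{x\in[t+1]^m}A_t(x)\prod_{i=1}^m p_{\theta,t}(x_i). \tag{2}$$
Here $t+1$ stands for the last cell, and $A_t(x)$ is the probability in Definition 10, averaged over the other streams. It does not depend on $\theta$.

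Consider
$$G(\theta)=\mathbb E_\theta[(\theta-\tau)_+]=\sum_{t=1}^T(\theta-t)_+\Pr\nolimits_\theta[\tau=t].$$
By (2), $G$ is continuous and piecewise smooth on $[1,T]$. Differentiating at a non-integer $\theta$ gives
$$G'(\theta)=\Pr\nolimits_\theta[\tau\le\theta]-\mathbb E_\theta\Big[\sum_iw(\theta,\tau,X_i)\Big].$$
We average over $\theta$ and use $G(1)=0$ to get
$$\mathbb E\Big[\sum_iw(\theta,\tau,X_i)\Big]=\Pr[\tau\le\theta]-\frac{G(T)}{T-1}. \tag{3}$$

*The first term.* At time $\lfloor\theta\rfloor$, a random user has not yet arrived with probability at most $\eta+b\ln2\le2\eta$. By Markov's inequality and (1), more than $r$ users are missing with probability at most $2\eta/\gamma=2\gamma$. Otherwise the count is at least $k_0+m-r\ge k$. Hence $\Pr[\tau\le\theta]\ge1-\beta-2\gamma$.

*The second term.* Let $\theta=T$ and $t=T+1-\lceil\eta T\rceil$. A random user has arrived by time $t$ with probability at most $F(\eta T)=\eta+b\ln(1/\eta)\le2\eta$. So, except with probability $2\gamma$, the count at time $t$ is at most $k_0+r<k/2$. In that case a successful monitor has $\tau>t$, which implies $(T-\tau)_+\le\eta(T-1)$. Hence $G(T)\le(\eta+\beta+2\gamma)(T-1)$.

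Substituting both bounds into (3) proves the claim. ∎

Sum Claim 12 over the streams. We find a random user $i$ whose total score $Y=\sum_jw(\theta_j,\tau_j,X_{ij})$ satisfies
$$\mathbb E[Y]\ge(1-2\beta-5\gamma)\,\frac dm. \tag{4}$$
Let $\tau'_1,\dots,\tau'_d$ be the alarm times when user $i$ is removed, and let $Y'=\sum_jw(\theta_j,\tau'_j,X_{ij})$. Conditioned on all the $\theta_j$ and $\tau'_j$, the terms of $Y'$ are independent, and each satisfies Claim 11.

**Lemma 13.** *Let $T\ge T_0$, and consider a weakly online, $0.1$-accurate, $(\varepsilon',\delta')$-DP algorithm with real threshold $k\ge1$.*

1. *If $\varepsilon'=1$ and $\delta'\le3/\ln T$, then $k\ge c\ln T$.*
2. *If $1\le\varepsilon'\le d/\ln T$ and $\delta'\le1/\sqrt{d\ln T}$, then $k\ge c\sqrt{d\ln T/\varepsilon'}\ge c\ln T$.*

*Proof.* Take $\gamma=1/20$. By (1) and (4), $\mathbb E[Y]\ge d/(2k+4)$. In each part we bound $\mathbb E[Y]$ from above. The result then follows for large $T$.

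For part 1, apply privacy to the $[0,1]$-valued function $w_+$, one stream at a time. This gives $\mathbb E[Y]\le d(eb+\delta')\le6d/\ln T$.

For part 2, let $\xi=\sqrt{\varepsilon'\ln T/d}\le1$. For large $T$, Claim 11 gives $\mathbb E[w^2]\le1/\ln T$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
$$\mathbb E[e^{\xi Y'}]\le e^{\xi^2d/\ln T}=e^{\varepsilon'}.$$
By privacy and Markov's inequality, $\Pr[Y>z]\le\min\{1,e^{2\varepsilon'-\xi z}\}+\delta'$. As $Y\le d$, integrating over $z\in[0,d]$ yields
$$\mathbb E[Y]\le\frac{2\varepsilon'+1}{\xi}+d\delta'\le4\sqrt{\frac{\varepsilon'd}{\ln T}}.\qquad∎$$

We obtain the dependence on $\varepsilon$ and $\delta$ by duplicating users, following Steinke and Ullman (2016).

**Proof of Theorem 4.** For $\varepsilon'\ge1$, let $g=\min\{\lfloor\varepsilon'/\varepsilon\rfloor,k\}$. Replace each user by $g$ copies and run the given algorithm. This solves the problem with threshold $k/g$ on datasets of at most $3k/g$ users. By group privacy it is $(\varepsilon',\delta')$-DP, where $\delta'=ge^{\varepsilon'}\delta$.

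Whenever Lemma 13 applies, it shows that $k/g>1$. Then $g=\lfloor\varepsilon'/\varepsilon\rfloor\ge\varepsilon'/(2\varepsilon)$.

First take $\varepsilon'=1$. Then $\delta'\le e\delta/\varepsilon\le3/\ln T$, so $k=\Omega(\ln T/\varepsilon)$. This proves the theorem if $d<\ln T$.

If $d\ge\ln T$, also take $\varepsilon'=\min\{d/\ln T,L/4\}$. This is at least $1$ for large $T$, because $L\ge\ln\ln T$. Now
$$\delta'\le\frac{e^{2\varepsilon'}\delta}{\varepsilon}\le\frac{\sqrt\delta}{\varepsilon}\le\frac1{\sqrt{d\ln T}} .$$
Hence $k=\Omega(\sqrt{\varepsilon'd\ln T}/\varepsilon)=\Omega(\min\{d,\sqrt{dL\ln T}\}/\varepsilon)$. ∎

**Proof of the lower bound in Theorem 6.** Letting $\alpha\to1$ shows that the KL divergence between outputs on neighbors is at most $\rho$. The same bound then holds between the joint laws of $(\theta,X,\tau)$ and $(\theta,X,\tau')$. By the Donsker–Varadhan inequality, for every $\xi>0$,
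$$\xi\,\mathbb E[Y]\le\rho+\ln\mathbb E[e^{\xi Y'}]\le\rho+\frac{\xi^2e^\xi d}{2}\left(\frac b2+\frac{2b^2}\eta\right).$$
Fix $\gamma$ and take $\xi=2\sqrt{\rho\ln T/d}=o(1)$. The right-hand side is at most $(2+o(1))\rho$, so $\mathbb E[Y]\le(1+o(1))\sqrt{\rho d/\ln T}$. By (1) and (4),
$$(\tfrac12+2\gamma)k+2\ge(1-5\gamma-o(1))\sqrt{d\ln T/\rho}.$$
Since $\gamma$ can be arbitrarily small, the bound follows. ∎

## 3 A Matching Algorithm

In this section we prove Theorem 5 and the upper bound in Theorem 6.

### 3.1 Proof Overview

A single monitor needs worst-case privacy loss $h\approx\ln T/k$. Advanced composition charges it as if its loss were always this large, which corresponds to a variance of $h^2$. We design a monitor whose loss has variance only about $h^2/\ln T$.

The monitor compares a soft maximum of the counts seen so far with one secret random threshold. Adding an event raises all later counts by the same amount. Once those counts dominate the soft maximum, the change looks like a small shift of the threshold. We spread the threshold almost uniformly over a range of length $\ln T$, which makes such a shift hard to detect.

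So the extra event has a noticeable effect only if the alarm fires before the soft maximum has grown by much more than a constant. This happens with probability $O(1/\ln T)$. The wide threshold costs only a constant factor in accuracy, because the soft maximum may already be off by $\ln T$.

Ghazi and Issa (2024) observed that composition improves when a bound on total variation accompanies the privacy guarantee. Lemmas 15 and 16 are a version of that principle for KL divergence.

### 3.2 The Formal Details

**Definition 14.** A pair $(P,Q)$ is *$(h,v)$-close* if $|\ln(dQ/dP)|\le h$ and $\mathrm{KL}(P\|Q)\le v$.

This property is preserved by post-processing. Writing $\ell=\ln(dQ/dP)$, we have $\mathrm{KL}(P\|Q)=\mathbb E_P[e^\ell-1-\ell]$. So if $|\ell|\le h$, then
$$\tfrac12e^{-h}\,\mathbb E_P[\ell^2]\le\mathrm{KL}(P\|Q)\le\tfrac12e^{h}\,\mathbb E_P[\ell^2]. \tag{5}$$

**Lemma 15.** *If $(P,Q)$ is $(h,v)$-close and $\alpha>1$, then $D_\alpha(P\|Q)$ and $D_\alpha(Q\|P)$ are at most $\alpha ve^{3\alpha h}$.*

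*Proof.* Let $f(u)=e^{\alpha u}-1-\alpha(e^u-1)$. Then $f(0)=0$, and for $|u|\le h$,
$$|f'(u)|=\alpha|e^{\alpha u}-e^u|\le\alpha(\alpha-1)e^{\alpha h}|u|.$$
Since $\mathbb E_P[e^\ell]=1$,
$$D_\alpha(Q\|P)=\frac{\ln(1+\mathbb E_P[f(\ell)])}{\alpha-1}\le\frac\alpha2e^{\alpha h}\,\mathbb E_P[\ell^2].$$
Symmetrically, $D_\alpha(P\|Q)\le\frac\alpha2e^{\alpha h}\,\mathbb E_Q[\ell^2]$. By (5), both second moments are at most $2e^{2h}v$. ∎

**Lemma 16.** *Let $B,\lambda\ge1$ and $h\le\lambda/(9\sqrt B\,K^+(\lambda))$. If each of $d$ pairs $(P_j,Q_j)$ is $(h,Bh^2/\lambda)$-close, then $\prod_jP_j$ and $\prod_jQ_j$ are $(\varepsilon,\delta)$-indistinguishable.*

*Proof.* Let $\alpha=1+2L/\varepsilon\le3L/\varepsilon$, $y=3\alpha h/2$ and $z=\sqrt{\lambda L/d}$. The bound on $h$ gives $2y\le\ln(1+z)/\sqrt B$. Therefore
$$2ye^y\le e^{2y}-1\le(1+z)^{1/\sqrt B}-1\le z/\sqrt B .$$
Rényi divergence is additive over products. By Lemma 15, in either direction it is at most
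$$\frac{\alpha dBh^2}{\lambda}e^{2y}=\frac{dB}{9\alpha\lambda}(2ye^y)^2\le\frac{L}{9\alpha}\le\frac\varepsilon2 .$$
A two-sided bound $D_\alpha\le u$ implies $(u+L/(\alpha-1),\delta)$-indistinguishability (Mironov, 2017). Here $L/(\alpha-1)=\varepsilon/2$. ∎

We run the following algorithm independently on each stream.

> **Algorithm 1: `SoftMonitor`**
>
> **Input:** Parameters $k,T,\beta$ and $\lambda,\kappa\ge1$; counts $n_1\le n_2\le\cdots$, for at most $T$ steps.
>
> 1. Set $M=\kappa\ln(1/\beta)$ and $a=2(\ln T+\lambda+2M)/k$.
> 2. Let $I=[\,ak/2+\ln T+M,\ ak-M\,]$, an interval of length $\lambda$.
> 3. Draw $R$ with density $\varphi(y)=e^{-\mathrm{dist}(y,I)/\kappa}/(\lambda+2\kappa)$.
> 4. At step $t$, compute $Z_t=\sum_{s\le t}e^{an_s}$. If $\ln Z_t\ge R$, raise the alarm and halt.

**Claim 17.** *`SoftMonitor` succeeds with probability at least $1-\beta$.*

*Proof.* We have $\Pr[\mathrm{dist}(R,I)>M]\le e^{-M/\kappa}=\beta$. Outside this event, $ak/2+\ln T\le R\le ak$. Both requirements of Problem 3 then follow from $an_t\le\ln Z_t\le an_t+\ln T$. ∎

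**Lemma 18.** *Suppose $a\le1$. Let $P$ be the law of the alarm time on some stream, and $Q$ its law after one event is added. Then $(P,Q)$ is $(2a,v)$-close, where*
$$v=e^{2a}\,\frac{a^2}{4\lambda}\left(1+\sqrt{6/\kappa}\right)^2 .$$

*Proof.* Let the event be added at time $t^*$, and let $Z'_t$ denote the new sums. Put $Z_*=Z_{t^*-1}$, where $Z_0=0$. Then $Z'_t=Z_t$ for $t<t^*$, and $Z'_t=Z_*+e^a(Z_t-Z_*)$ for $t\ge t^*$. Thus $\ln Z'_t=\psi(\ln Z_t)$ for every $t$, where
$$\psi(y)=\begin{cases}y&\text{if }e^y\le Z_*,\\ \ln\big(Z_*+e^a(e^y-Z_*)\big)&\text{otherwise.}\end{cases}$$

The map $\psi$ is an increasing bijection of $\mathbb R$, and $y\le\psi(y)\le y+a$. Running on the new stream with threshold $R$ is the same as running on the old stream with threshold $\psi^{-1}(R)$. By post-processing, it suffices to compare the laws of $R$ and $\psi^{-1}(R)$. Their densities are $\varphi(y)$ and $\varphi(\psi(y))\psi'(y)$. The log-ratio is $\ell_1+\ell_2$, where
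$$\ell_1(y)=\ln\frac{\varphi(\psi(y))}{\varphi(y)},\qquad\ell_2(y)=\ln\psi'(y).$$

We have $|\ell_1|\le a/\kappa$. Moreover, $\ell_1(y)=0$ when $[y,y+a]\subseteq I$. For $y=R$, this containment fails with probability $(2\kappa+a)/(\lambda+2\kappa)\le3\kappa/\lambda$. Hence
$$\mathbb E[\ell_1(R)^2]\le\frac{3a^2}{\kappa\lambda}.$$

The term $\ell_2$ vanishes if $Z_*=0$ or $e^y<Z_*$. Otherwise, put $u=Z_*e^{-y}\in(0,1]$. Then
$$0\le\ell_2(y)=-\ln\big(1-(1-e^{-a})u\big)\le au .$$
The last inequality holds because the middle expression is convex in $u$ and agrees with $au$ at $u=0$ and $u=1$. Since $\varphi\le1/\lambda$,
$$\mathbb E[\ell_2(R)^2]\le\frac{a^2}{\lambda}\int_0^\infty e^{-2y}\,dy=\frac{a^2}{2\lambda}.$$

So $|\ell_1+\ell_2|\le2a$, and by the triangle inequality its second moment is at most $\frac{a^2}{2\lambda}(1+\sqrt{6/\kappa})^2$. Now apply (5). ∎

**Proof of Theorem 5.** Take $\kappa=1$ and $\lambda=\ln(T/\beta)$. Then $h:=2a\le12\lambda/k$. For large $C$ this gives $a\le1$ and $h\le\lambda/(9\sqrt6\,K^+(\lambda))$. By Lemma 18, adding a user produces an $(h,6h^2/\lambda)$-close pair in each stream. Privacy follows from Lemma 16, and accuracy from Claim 17. ∎

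**Proof of the upper bound in Theorem 6.** Fix $\zeta>0$ and let $k=(2+\zeta)\sqrt{d\ln T/\rho}$. Take $\lambda=\ln T$ and $\kappa=\sqrt{\ln T/\ln(1/\beta)}\to\infty$. Then $M=o(\ln T)$, so $a=(4+o(1))\ln T/k=o(1)$. By Lemmas 15 and 18, uniformly over $\alpha\in(1,\omega)$, the $d$ monitors together have Rényi divergence at most
$$(1+o(1))\,\alpha\,\frac{da^2}{4\ln T}=(1+o(1))\frac{4}{(2+\zeta)^2}\,\rho\alpha .$$
This is less than $\rho\alpha$ for large $T$. Accuracy follows from Claim 17. ∎

## 4 Online Threshold Queries on Many Attributes

In this section we prove part 1 of Theorem 9.

### 4.1 Proof Overview

Asking increasing queries on each attribute turns a query algorithm into $d$ monitors. These monitors need not be online, since the algorithm sees the points above the current query.

For one attribute, Cohen et al. (2024) removed this dependence using Ramsey theory, a tool used earlier for privacy lower bounds by Alon et al. (2019). With many attributes, some dependence remains. Even an algorithm that only compares numbers knows *which* user comes next in each attribute. However, it does not know how many queries will pass before that user is reached. This is enough to satisfy Definition 10.

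### 4.2 The Formal Details

#### 4.2.1 Ramsey Theory

**Lemma 19 (Ramsey's theorem).** *If the $u$-element subsets of an infinite set are colored with finitely many colors, then some infinite subset has all its $u$-element subsets of one color.*

#### 4.2.2 The Key Lemma

An *instance* consists of a list of at most $3k$ points of $\mathbb R^d$, and values $q_{j,1}<\dots<q_{j,T}$ for each attribute $j$. In round $t$ we ask the $d$ queries $(j,q_{j,t})$. Their true answers play the role of the counts $n_{j,t}$.

The *$t$-type* of an instance records the number of points, together with all pairwise comparisons among their coordinates and the query values of rounds $1,\dots,t$.

**Lemma 20.** *Let $\mathcal A$ be an $(\varepsilon',\delta')$-DP online query algorithm for at most $3k$ points of $[0,1]^d$, whose error is less than $k/4$ with probability $0.9$. Then there is a randomized map $\mathcal A^*$ from instances to alarm times such that:*

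- *$\mathcal A^*$ is $(\varepsilon',\delta')$-DP with respect to the points, and is $0.1$-accurate;*
- *$\Pr[\tau_j=t]$ depends only on the $t$-type of the instance.*

*Proof.* For an instance with values in $[0,1]$, run $\mathcal A$, and let $\tau_j$ be the first round whose answer on attribute $j$ is at least $3k/4$. This is private and $0.1$-accurate. Since $\mathcal A$ is online, $\Pr[\tau_j=t]$ does not depend on queries after round $t$.

Fix an infinite increasing sequence $V\subset[0,1]$ and a precision $\zeta>0$. A $T$-type with $u$ distinct values, together with a $u$-element subset of $V$, determines an instance. Color the subset by the law of $(\tau_1,\dots,\tau_d)$ on that instance, with each probability rounded down to a multiple of $\zeta$.

Apply Lemma 19 once for each of the finitely many $T$-types. We get an infinite set $V_\zeta\subseteq V$ on which instances of the same $T$-type have laws that agree entrywise up to $\zeta$. By compactness, along some sequence $\zeta\to0$ these laws converge for every $T$-type. Let $\mathcal A^*$ sample from the limit law for the $T$-type of its input.

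Any two instances can be embedded together in $V_\zeta$ in an order-preserving way. So the inequalities expressing privacy and accuracy pass to the limit.

Finally, take two instances of the same $t$-type. After applying an increasing bijection of $\mathbb R$ to one of them, they differ only in queries after round $t$. Embed them together in $V_\zeta$. There they have the same value of $\Pr[\tau_j=t]$, and this equality also passes to the limit. ∎

#### 4.2.3 The Reduction

**Proof of Theorem 9, part 1.** Let $k=\lfloor N/3\rfloor\ge N/5$, so that the error is less than $k/4$. As in the proof of Theorem 4, duplicate each point $g$ times, and divide the answers by $g$. This gives a query algorithm satisfying the hypothesis of Lemma 20 with threshold $k/g$ and the same $(\varepsilon',\delta')$ as in that proof. It remains to turn the resulting $\mathcal A^*$ into a weakly online algorithm. Lemma 13 and the calculation in the proof of Theorem 4 then give $k\ge cK^-$.

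Set $q_{j,t}=j(T+2)+t$. Map each user $x$ to the point whose $j$-th coordinate is
$$j(T+2)+\min\{x_j,T+1\}-U,$$
where $U$ is uniform on $(0,1)$ and drawn independently for each user and attribute. Run $\mathcal A^*$ on this instance.

The $j$-th coordinate is at most $q_{j,t}$ exactly when $x_j\le t$, so accuracy is preserved. Users are mapped independently, so privacy is preserved.

To check Definition 10, shuffle the entries of stream $j$ and condition on which users receive which $t$-cells. The users in the last cell lie above $q_{j,t}$ and above all other users in attribute $j$. By symmetry, their relative order is uniformly random. Comparisons between different attributes are fixed by the offsets $j(T+2)$. Hence the law of the $t$-type depends on the entries of stream $j$ only through their $t$-cells. By Lemma 20, so does $\Pr[\tau_j=t]$. ∎

## Appendix A. Many Sparse Counters

In this appendix we prove Theorem 8.

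**The lower bound.** Counters with error less than $k/4$ solve the $d$-monitor problem: raise an alarm when the estimate first reaches $3k/4$. Apply Theorem 4 to the largest integer $k$ with $3k\le n$ and $k<cK^-$.

**The algorithm.** We use the partitioning scheme of Dwork et al. (2015), with `SoftMonitor` in place of `AboveThreshold`. Set
$$\beta=(100dT)^{-3},\qquad\kappa=1,\qquad\lambda=\ln(T/\beta),\qquad k=C\,K^+(\lambda).$$
Run `SoftMonitor` on each stream. Each alarm closes a *segment*, and a fresh run starts at the next step, counting only new events.

Feed the event totals of the first $n$ closed segments to a binary tree mechanism with $n$ leaves. Each node receives Gaussian noise of standard deviation $C\sqrt{dL\log n}/\varepsilon$. At every step, publish the latest estimate from the tree.

**Accuracy.** Except with probability $dT\beta$, all runs succeed. Then every closed segment contains an event, so each stream has at most $n$ closed segments. The open segment contains fewer than $k$ events. Each estimate from a tree is a sum of $O(\log n)$ nodes. A Gaussian tail bound and a union bound over the $dn$ estimates give the stated error.

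**Privacy.** Given the segmentations, one user changes $O(d\log n)$ nodes by $1$ each, so the trees are $(\varepsilon/2,\delta/2)$-DP. It remains to show that adding an event to a stream gives a $(2a,O(a^2/\lambda))$-close pair $(P,Q)$ of laws for its segmentation. Lemma 16 then shows that the segmentations are $(\varepsilon/2,\delta/2)$-DP for large $C$.

Let the event be added at time $t^*$. The probability of a segmentation is a product with one factor per run. Only the factor of the run containing $t^*$ changes. By Lemma 18, the log-ratio is at most $2a$ in absolute value.

Let $P_u,Q_u$ be the laws of a run started at time $u$, on the old and new streams. By the chain rule,
$$\mathrm{KL}(P\|Q)=\sum_{u\le t^*}\Pr\nolimits_P[\text{a run starts at }u]\cdot\mathrm{KL}(P_u\|Q_u).$$
Call $u\le t^*$ *far* if $[u,t^*-1]$ contains at least $k$ events, and *near* otherwise.

- A run with a far start reaches $t^*$ with probability at most $\beta$, and its log-ratio is zero otherwise. By (5), the far terms total $O(T\beta a^2)=O(a^2/\lambda)$.
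- Among runs with near starts, all but the last end before $t^*$. Those share fewer than $k$ events, and a successful one contains at least $k/2$, so at most one of them succeeds. The expected number of near starts is thus at most $2+T\beta\le3$. By Lemma 18, the near terms also total $O(a^2/\lambda)$. ∎

## Appendix B. Answering Threshold Queries on Many Attributes

In this appendix we prove part 2 of Theorem 9. Since queries arrive in any order, we need a two-sided monitor. We apply the idea of a wide random threshold to the `BetweenThresholds` algorithm, which we state in units of counts.

That algorithm has parameters $h\in(0,1)$ and $t_\ell<t_u$. It draws $\nu_0\sim\mathrm{Lap}(2/h)$ and sets $\hat t_\ell=t_\ell+\nu_0$ and $\hat t_u=t_u-\nu_0$. It adds fresh $\mathrm{Lap}(6/h)$ noise to each counting query. It answers "low" if the noisy count is below $\hat t_\ell$, and otherwise "high" if it is above $\hat t_u$. In the remaining case it halts.

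**Lemma 21 (Bun et al., 2017).** *`BetweenThresholds` is $(h,\delta_0)$-DP for adaptively chosen counting queries whenever $t_u-t_\ell\ge\frac{12}h\big(\log\frac{10}h+\log\frac1{\delta_0}+1\big)$.*

**The algorithm.** For a large constant $C_1$, set
$$W=\frac N{100},\qquad\lambda=\ln\frac{dTN}{\delta},\qquad h=\frac{C_1\lambda}W,\qquad\delta_0=\frac{\delta}{800dN}.$$
The assumption on $N$, with $C$ large in terms of $C_1$, gives $h<1$ and $W\ge1$.

For each attribute and each level $z\in\{3W,4W,\dots,97W\}$, run an independent *comparator* on the queries to that attribute:

1. Draw $t_\ell$ uniformly from $[z-2W,z-W]$ and $t_u$ uniformly from $[z+W,z+2W]$.
2. Answer "low" to a query that is at most an earlier "low" query. Answer "high" to a query that is at least an earlier "high" query. Forward all other queries to `BetweenThresholds`.
3. Once `BetweenThresholds` halts on a query $q^*$, answer "low" exactly when $q\le q^*$.

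The answer to a query is the largest level whose comparator says "high", or $3W$ if there is none.

**Accuracy.** Each Laplace variable exceeds $W/2$ in absolute value with probability at most $e^{-C_1\lambda/12}\le\delta_0/(T+1)$. So with probability $0.9$ none of them does. In that case "low" implies a count of at most $z+3W$, and "high" implies a count of at least $z-3W$. The error is therefore at most $4W=N/25$.

**Privacy.** Let $P,Q$ be the laws of one comparator's transcript before and after adding a point, whose relevant coordinate is $x$. For large $C_1$, Lemma 21 shows that they are $(h,\delta_0)$-indistinguishable. We claim that also
$$\mathrm{TV}(P,Q)\le2/W+\delta_0. \tag{6}$$

Fix all the Laplace variables, and assume $|\nu_0|\le W/2$, which fails with probability at most $\delta_0$. The pair $(\hat t_\ell,\hat t_u)$ is then uniform on a square of side $W$, throughout which $\hat t_\ell<\hat t_u$.

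Fix a transcript and consider the forwarded queries. Every "low" query is smaller than every "high" query, and the halting query, if any, lies between them. Define bits $e_\ell,e_u$ as follows:

- $e_\ell=1$ exactly when some "low" query is at least $x$;
- $e_u=0$ exactly when some "high" query is less than $x$.

The new point adds $\mathbf 1[q\ge x]$ to the count of query $q$. This increment is at most $e_\ell$ on "low" queries, at least $e_u$ on "high" queries, and between $e_\ell$ and $e_u$ on the halting query.

Suppose that $(\hat t_\ell,\hat t_u)$ produces the transcript on the old dataset. Then $(\hat t_\ell+e_\ell,\hat t_u+e_u)$ produces it on the new dataset, provided the shifted pair stays in the square. It does stay there outside two boundary strips of width $1$. Summing over transcripts gives $\sum\min\{P,Q\}\ge(1-1/W)^2$ under our conditioning, which proves (6).

Two $(h,\delta_0)$-indistinguishable distributions can each be moved by at most $\delta_0$ in total variation so that their log-ratio is bounded by $h$ in absolute value (Dwork et al., 2010b). Call the resulting distributions $P',Q'$. By (6),
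$$\mathrm{KL}(P'\|Q')+\mathrm{KL}(Q'\|P')=\sum(P'-Q')\ln\frac{P'}{Q'}\le2h\left(\frac2W+3\delta_0\right)\le\frac{6h}W\le\frac{h^2}\lambda .$$
Thus $(P',Q')$ is $(h,h^2/\lambda)$-close.

There are fewer than $100d$ comparators, and they are independent because the query sequence is fixed. For large $C$, Lemma 16 with $100d$ and $\delta/2$ in place of $d$ and $\delta$ shows that the products of the modified laws are $(\varepsilon,\delta/2)$-indistinguishable. Returning to the original laws adds at most $(1+e^\varepsilon)\cdot100d\,\delta_0\le\delta/2$ to the second parameter. ∎
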